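# A short proof of the evaluation complexity of adaptive cubic regularization on convex objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Gould and Toint [*Evaluation complexity of adaptive cubic regularization methods for convex unconstrained optimization*, Optim. Methods Softw. 27(2) (2012), pp. 197–219] proved that adaptive cubic regularization with inexact subspace steps minimizes a convex function to accuracy $\epsilon$ in $\mathcal O(\epsilon^{-1/2})$ successful iterations. We give a short, self-contained proof of their theorem, with a smaller constant. The error due to the inexact step is shown to be at most a fixed multiple of the model decrease, so a single inequality covers all iterations. No case distinction, estimate of the step length or lower bound on the regularization weights is needed.

**Keywords:** cubic regularization, convex optimization, inexact steps, evaluation complexity

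## 1. Introduction

Cubic regularization [7,10] globalizes Newton's method for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$. At the iterate $x_k$, the step is computed from the model

$$m_k(s)\overset{\rm def}{=}f(x_k)+g_k^{\rm T}s+\tfrac12 s^{\rm T}H_ks+\tfrac13\sigma_k\|s\|^3, \tag{1}$$

where $g_k=g(x_k)$ and $H_k=H(x_k)$ are the gradient and Hessian of $f$, and $\|\cdot\|$ is the Euclidean norm. The Adaptive Regularization with Cubics (ARC) framework [2,3] adjusts the weight $\sigma_k>0$ as it runs, and minimizes the model only over a subspace. We consider the following variant.

**Algorithm 1.1** (ARC$_{\rm (g2)}$ with exact Hessians [4]) *Choose $x_0$, $\sigma_0>0$, $1<\gamma_1\le\gamma_2$, $0<\eta_1\le\eta_2<1$ and $\kappa_\theta\in(0,1)$. For $k=0,1,\ldots$, as long as $g_k\ne0$:*

1. *Compute the minimizer $s_k$ of $m_k$ over a subspace $\mathcal L_k\ni g_k$, chosen so that the residual $r_k=\nabla m_k(s_k)$ satisfies*
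$$\textbf{TC.g2}\qquad \|r_k\|\le\kappa_\theta\min(1,\|g_k\|^2)\,\|g_k\|. \tag{2}$$
2. *Let $\delta_k=f(x_k)-m_k(s_k)$ and $\rho_k=[f(x_k)-f(x_k+s_k)]/\delta_k$.*
3. *If $\rho_k\ge\eta_1$, call the iteration successful and let $x_{k+1}=x_k+s_k$. Otherwise let $x_{k+1}=x_k$.*
4. *Pick $\sigma_{k+1}$ in $(0,\sigma_k]$ if $\rho_k>\eta_2$, in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k\le\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ if $\rho_k<\eta_1$.*

The variant ARC$_{\rm (S)}$ replaces (2) by

$$\textbf{TC.s}\qquad \|r_k\|\le\kappa_\theta\min(1,\|s_k\|)\,\|g_k\|. \tag{3}$$

Let $f$ be convex, with bounded level sets and Lipschitz continuous Hessian. For exact steps, Nesterov and Polyak [10, Theorem 4] (see also [9, Theorem 1]) showed that $\mathcal O(\epsilon^{-1/2})$ iterations bring $f$ within $\epsilon$ of its minimum. They compare the step with a point on the segment from $x_k$ to a minimizer of $f$.

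The main theorem of Cartis, Gould and Toint [4, Theorem 3.3] extends this bound to Algorithm 1.1, and its proof treats two regimes. When $\|g_k\|$ is below a threshold, $s_k$ is compared with the global minimizer of the model, and the lengths of both are estimated using a lower bound on $\sigma_k$. Above the threshold, the segment argument is applied to a minimizer of $f$ over $x_k+\mathcal L_k$, which is in turn compared with a steepest-descent step.

Later work obtains the same order under other conditions on the step. Grapiglia and Nesterov [6, §3] use the test $\|r_k\|\le\theta\|s_k\|^2$ of [1] and accept a step when the decrease in $f$ exceeds a multiple of $\|g(x_k+s_k)\|^{3/2}$. This leads to an implicit recurrence, which they solve in two phases. Doikov and Nesterov [5, Theorem 2] require the error in the model value to be at most a small multiple of the previous decrease in $f$. For trust-region methods, Sirotenko [11] requires a fixed fraction of the optimal model decrease. Cubic methods on subspaces of fixed dimension are analysed in [8,12].

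In this paper, we prove the theorem of [4] by adding one estimate to the argument for exact steps. Comparing $s_k$ with the point a fraction $t$ of the way to a minimizer costs an error of order $t\|r_k\|\le t\|g_k\|^2$. A steepest-descent step damped by *the same factor $t$* shows that $\delta_k$ is at least a fixed multiple of $t\|g_k\|^2$. The error can therefore be absorbed into $\delta_k$, whatever the size of the gradient.

The segment comparison and the final telescoping come from [9,10]. Convexity of the model and descent along $-g_k$ are both used in [4], one in each regime, and the idea that errors proportional to the progress are harmless appears in [5]. Our contribution is to couple the two comparisons through $t$.

Section 2 contains the proof and recovers the explicit bound of [4]. Section 3 applies the same estimates to ARC$_{\rm (S)}$, and Section 4 concludes.

## 2. The complexity of ARC$_{\rm (g2)}$ on convex objectives

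We keep the assumptions of [4, §3.1] and their labels. Writing $X_0=\{x:f(x)\le f(x_0)\}$, they are as follows.

**AF.3** $\quad f\in C^2(\mathbb R^n)$.

**AF.6′** $\quad\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**AF.7** $\quad f$ is convex.

**AF.8** $\quad\|x-x_*\|\le D$ for all $x\in X_0$, where $x_*$ is a global minimizer of $f$ and $D\ge1$.

Since $X_0$ is compact and convex, $g$ has a Lipschitz constant $\kappa_{\rm H}\ge1$ on $X_0$. As in [4], let

$$\Delta_k\overset{\rm def}{=}f(x_k)-f(x_*)\quad\text{and}\quad L_1\overset{\rm def}{=}\max(\sigma_0,\gamma_2L,\kappa_{\rm H}).$$

The vector $-g_k\in\mathcal L_k$ is a descent direction for $m_k$ at $0$, so $\delta_k>0$. Hence $\Delta_k$ is nonincreasing and all iterates lie in $X_0$.

### 2.1 *Some standard properties*

The first lemma collects routine consequences of the assumptions. Neither it nor Lemma 2.2 uses the termination condition.

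**Lemma 2.1** *Let* AF.3, AF.6′, AF.7 *and* AF.8 *hold. Then, on every iteration $k$,*

$$\|g_k\|\le\kappa_{\rm H}D,\qquad \Delta_k\le\kappa_{\rm H}D^2,\qquad g_k^{\rm T}H_kg_k\le\kappa_{\rm H}\|g_k\|^2, \tag{4}$$

*and*

$$\sigma_k\le L_1,\qquad m_k(s)\le f(x_k+s)+\tfrac12L_1\|s\|^3\quad\text{for all }s\in\mathbb R^n. \tag{5}$$

*Proof* The first bound in (4) follows from $g(x_*)=0$, and the second from $\Delta_k\le g_k^{\rm T}(x_k-x_*)$. For small $\alpha>0$ we have $x_k-\alpha g_k\in X_0$, so $\|g(x_k-\alpha g_k)-g_k\|\le\alpha\kappa_{\rm H}\|g_k\|$. Dividing by $\alpha$ and letting $\alpha\to0$ gives $\|H_kg_k\|\le\kappa_{\rm H}\|g_k\|$, and hence the third bound.

Taylor's theorem and AF.6′ give

$$\left(\frac{\sigma_k}3-\frac L6\right)\|s\|^3\le m_k(s)-f(x_k+s)\le\left(\frac{\sigma_k}3+\frac L6\right)\|s\|^3.$$

By the left inequality, $\sigma_k\ge L/2$ implies $\rho_k\ge1>\eta_2$. The weight can thus grow only when it is below $L/2$, and then by a factor of at most $\gamma_2$. Hence $\sigma_k\le L_1$. The right inequality and $L\le L_1$ complete (5). ∎

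### 2.2 *Two bounds on the model decrease*

We measure progress by

$$t_k\overset{\rm def}{=}\sqrt{\frac{\Delta_k}{L_1D^3}}. \tag{6}$$

Note that $t_k\le1$, since $\Delta_k\le\kappa_{\rm H}D^2\le L_1D^3$. We now compare $s_k$ with two steps, both damped by $t_k$.

**Lemma 2.2** *Let* AF.3, AF.6′, AF.7 *and* AF.8 *hold. Then, on every iteration $k$,*

$$\delta_k\ge\tfrac12t_k\Delta_k-t_kD\|r_k\| \tag{7}$$

*and*

$$\delta_k\ge\frac{t_k\|g_k\|^2}{6\kappa_{\rm H}}. \tag{8}$$

*Proof* Let $u=t_k(x_*-x_k)$, so that $\|u\|\le t_kD$. By (5), the convexity of $f$ and (6),

$$m_k(u)\le f(x_k)-t_k\Delta_k+\tfrac12L_1t_k^3D^3=f(x_k)-\tfrac12t_k\Delta_k.$$

The model is convex because $H_k$ is positive semidefinite, and $r_k^{\rm T}s_k=0$ because $s_k$ minimizes it over a subspace. Thus

$$m_k(u)\ge m_k(s_k)+r_k^{\rm T}(u-s_k)\ge m_k(s_k)-t_kD\|r_k\|.$$

These two inequalities give (7).

Next let $v=-t_kg_k/\kappa_{\rm H}$. Since $v\in\mathcal L_k$, (1) and (4) give

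$$\delta_k\ge f(x_k)-m_k(v)\ge\frac{t_k\|g_k\|^2}{\kappa_{\rm H}}\left(1-\frac{t_k}2-\frac{\sigma_kt_k^2\|g_k\|}{3\kappa_{\rm H}^2}\right).$$

By (4)–(6), $\sigma_kt_k^2\|g_k\|\le\Delta_k\|g_k\|/D^3\le\kappa_{\rm H}^2$. The bracket is therefore at least $1-\frac12-\frac13=\frac16$, which proves (8). ∎

### 2.3 *Counting the successful iterations*

Let $n_j$ be the number of successful iterations among $0,\ldots,j-1$. Our main result is the following.

**Theorem 2.3** *Let* AF.3, AF.6′, AF.7 *and* AF.8 *hold, and let $K\overset{\rm def}{=}1+6\kappa_\theta\kappa_{\rm H}D$. Then every iterate $x_j$ of Algorithm* 1.1 *satisfies*

$$\Delta_j\le L_1D^3\left(1+\frac{\eta_1n_j}{4K}\right)^{-2}. \tag{9}$$

*In particular, for any $\epsilon>0$, an iterate with $\Delta_j\le\epsilon$ is reached after at most*

$$\left\lceil\frac{4K}{\eta_1}\sqrt{\frac{L_1D^3}{\epsilon}}\,\right\rceil \tag{10}$$

*successful iterations and gradient evaluations.*

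*Proof* Since $\min(1,z^2)\le z$ for $z\ge0$, TC.g2 gives $\|r_k\|\le\kappa_\theta\|g_k\|^2$. By (8), the last term of (7) then satisfies $t_kD\|r_k\|\le6\kappa_\theta\kappa_{\rm H}D\,\delta_k$. Moving it to the left-hand side, we obtain

$$K\delta_k\ge\tfrac12t_k\Delta_k. \tag{11}$$

Let $c=\eta_1/(4K)$, and assume $\Delta_j>0$, as otherwise (9) is trivial. If $k<j$ is successful, then $\Delta_{k+1}\le\Delta_k-\eta_1\delta_k\le(1-2ct_k)\Delta_k$. Since $(1-2z)^{-1/2}\ge1+z$ for $0\le z<\frac12$,

$$\frac1{t_{k+1}}\ge\frac{1+ct_k}{t_k}=\frac1{t_k}+c.$$

Unsuccessful iterations leave $t_k$ unchanged, and $t_0\le1$. Hence $1/t_j\ge1+cn_j$, which is (9).

Each unsuccessful iteration multiplies $\sigma_k$ by at least $\gamma_1>1$, so by (5) every run of them is finite. They require no new gradient, and (10) follows from (9). ∎

To recover the statement of [4] with its explicit constants, only arithmetic remains.

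**Corollary 2.4** ([4, Theorem 3.3]) *In the setting of Theorem* 2.3, *suppose that $\sigma_k\ge\sigma_{\min}>0$ for all $k$. Let $\mathcal S_j$ be the set of successful iterations $k\le j$, and put*

$$\kappa_{\rm m}=\frac1{6D\sqrt{6DL_1}},\qquad \kappa_{\rm G}=\frac{\sigma_{\min}\kappa_{\rm m}^2}{4\kappa_\theta^2\kappa_{\rm H}^3},\qquad \beta=\frac12\min\left(1,\frac{\kappa_{\rm G}^{3/2}}{4(\kappa_{\rm H}D)^{3/2}}\right).$$

*Then $\Delta_j\le(|\mathcal S_j|\eta_1\beta\kappa_{\rm m})^{-2}$, and $\lceil(\eta_1\beta\kappa_{\rm m}\sqrt\epsilon)^{-1}\rceil$ successful iterations and gradient evaluations suffice to reach $\Delta_j\le\epsilon$.*

*Proof* With $c=\eta_1/(4K)\le1$, we have $1+cn_j\ge c(n_j+1)\ge c|\mathcal S_j|$. By (9) and (10), it is therefore enough to show that $4K\sqrt{L_1D^3}\le(\beta\kappa_{\rm m})^{-1}$, that is, $4K\beta\le6\sqrt6$.

Let $b=\kappa_\theta\kappa_{\rm H}D$. As $\sigma_{\min}\le L_1$ and $\kappa_{\rm H}D\ge1$,

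$$\frac{\kappa_{\rm G}}{\kappa_{\rm H}D}=\frac{\sigma_{\min}}{864L_1\kappa_\theta^2(\kappa_{\rm H}D)^4}\le\frac1{b^2}.$$

Thus $4K\beta\le2(1+6b)\min(1,b^{-3})\le14<6\sqrt6$. ∎

#### 2.3.1 *Some remarks on the proof and the bound*

For exact steps, $r_k=0$, and (7) followed by the telescoping is the argument of [9,10]. The whole cost of inexactness is thus the estimate (8) and its substitution into (7). The two auxiliary minimizers of [4], the step-length bounds and the two regimes are no longer needed.

One could instead adapt the approach of [6] to Algorithm 1.1. Done in the usual way, this means converting TC.g2 into a bound in terms of $\|s_k\|^2$, estimating $\|g_{k+1}\|$, bounding $\delta_k$ below by a multiple of $\sigma_{\min}\|s_k\|^3$, and solving an implicit recurrence. None of these steps occurs above. That route also gives a constant that depends on $\sigma_{\min}$ even as $\kappa_\theta\to0$, so it yields the order in Corollary 2.4 but not the stated bound.

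The factor $K$ in (10) is linear in $\kappa_{\rm H}D$ and independent of $\sigma_{\min}$. The corresponding factor $1/\beta$ in [4] is, up to absolute constants,

$$\max\left(1,\ \kappa_\theta^3(\kappa_{\rm H}D)^6(L_1/\sigma_{\min})^{3/2}\right).$$

A lower bound on the weights is still useful for counting function evaluations. If $\sigma_k\ge\sigma_{\min}$, then (5) allows at most $\log(L_1/\sigma_{\min})/\log\gamma_1$ consecutive unsuccessful iterations. The total numbers of iterations and of function evaluations are then also $\mathcal O(\epsilon^{-1/2})$.

Finally, the proof uses only three properties of the step:

- the Cauchy condition $m_k(s_k)\le\min_{\alpha\ge0}m_k(-\alpha g_k)$;
- the inequality $r_k^{\rm T}s_k\le0$;
- the bound $\|r_k\|\le\kappa_\theta\|g_k\|^2$.

In particular, Theorem 2.3 remains true if $\min(1,\|g_k\|^2)$ in (2) is relaxed to $\min(1,\|g_k\|)$.

## 3. The complexity of ARC$_{\rm (S)}$ on convex objectives

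It is remarked in [4, §3.1] that TC.s appears too weak for the small-gradient regime of the proof given there. The order $\epsilon^{-1/2}$ has since been established for related tests based on the step length [6]. We show that Lemma 2.2 also gives it for TC.s.

**Corollary 3.1** *Let* AF.3, AF.6′, AF.7 *and* AF.8 *hold, and apply* ARC$_{\rm (S)}$ *with $\sigma_k\ge\sigma_{\min}>0$ for all $k$. Then* (9) *and* (10) *hold with*

$$K=\frac32\left(1+3\kappa_\theta\kappa_{\rm H}D+\frac{\kappa_\theta D}{2\sigma_{\min}}\right).$$

*Proof* The identity $r_k^{\rm T}s_k=0$ reads $g_k^{\rm T}s_k+s_k^{\rm T}H_ks_k+\sigma_k\|s_k\|^3=0$, and so

$$\delta_k=\tfrac12s_k^{\rm T}H_ks_k+\tfrac23\sigma_k\|s_k\|^3\ge\tfrac23\sigma_{\min}\|s_k\|^3.$$

Using the arithmetic–geometric mean inequality twice, and then this bound and (8), we find

$$t_k\|s_k\|\|g_k\|\le\tfrac12t_k\|s_k\|^2+\tfrac12t_k\|g_k\|^2\le\tfrac16t_k^3+\tfrac13\|s_k\|^3+\tfrac12t_k\|g_k\|^2\le\tfrac16t_k^3+\left(\frac1{2\sigma_{\min}}+3\kappa_{\rm H}\right)\delta_k.$$

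Multiply by $\kappa_\theta D$, and use (3) and $\kappa_\theta Dt_k^3\le L_1D^3t_k^3=t_k\Delta_k$. This gives

$$t_kD\|r_k\|\le\tfrac16t_k\Delta_k+\left(\tfrac23K-1\right)\delta_k.$$

Substituting into (7) yields (11), and the rest of the proof of Theorem 2.3 applies unchanged. ∎

## 4. Conclusions

The $\mathcal O(\epsilon^{-1/2})$ bound of [4] for inexact ARC on convex objectives follows from two comparisons of the model, one towards a minimizer and one along the negative gradient, damped by the same factor. The second absorbs the error in the first. This gives the original theorem with a smaller constant, removes the lower bound on the weights from the count of successful iterations, and extends to ARC$_{\rm (S)}$ when that lower bound is kept. We have not determined whether the remaining factor $\kappa_\theta\kappa_{\rm H}D$ in (10) is necessary.
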